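\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sum}{\mathsf{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Preconditioned Variance Reduction\\ from One Relative Error Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadiev et al.\ gave four complexity bounds for non-convex finite sums: for {\tt Scaled SARAH} and {\tt Scaled L-SVRG}, each with and without the PL condition. We derive all four, with no Lyapunov function, from one inequality. It says that the total squared error of the gradient estimator is at most $1-\eta L/\alpha$ times its total squared length, where $\eta$ is the step-size, $L$ the smoothness constant and $\alpha$ a lower bound on the preconditioner. The inequality survives if the terms are given a weight that grows at each full gradient computation, and this yields the linear rates at the same step-size. In particular, we prove the PL bound for {\tt Scaled SARAH} on the whole stated range of step-sizes, of which the original proof covers at most half.
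\end{abstract}

\section{Introduction}

We study the minimization of an average of smooth functions, none of which need be convex:
\begin{equation}\label{problem}
\min_{w\in\R^d}\Big\{P(w)=\frac1n\sum_{i=1}^n f_i(w)\Big\}.
\end{equation}
The minimum is assumed to exist and is denoted by $P^*$. For badly scaled instances of \eqref{problem}, Sadiev et al.\ \citep{sadiev} proposed {\tt Scaled SARAH} and {\tt Scaled L-SVRG}, which apply the diagonal preconditioner of \citep{jahani} to a variance reduced gradient estimator. Their main result consists of the four bounds in Table~\ref{tab:results}. The purpose of this paper is a simpler proof of that result.

The first estimator is that of {\tt SARAH} \citep{sarah}, in the loopless form known as {\tt L2S} \citep{l2s} or {\tt PAGE} \citep{page}. The shortest analysis we know is the one in \citep{page,note}, recently presented again in \citep{lodhi}, and \citep{sadiev} adapts it. It combines a descent lemma with an error recursion through a Lyapunov function. Under the PL condition, the Lyapunov function is tuned again and the step-size is reduced \citep{sadiev,condat}, or else the method is restarted \citep{peng}. The earlier proofs in \citep{nguyen,l2s} need no Lyapunov function. They bound the error at each time by a sum over past steps, and then sum over time.

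The second estimator is that of {\tt L-SVRG} \citep{hofmann,kovalev}. Its non-convex analysis \citep{qian,sadiev} follows \citep{reddi}, with a different descent inequality and a different Lyapunov function. There are also general frameworks, built on parametrized recursions with an auxiliary sequence, for unbiased estimators \citep{unified} and for possibly biased ones \citep{shestakov}.

Our argument borrows from several of these sources. Its one-step estimates are the standard ones \citep{page,reddi}. The idea of comparing the summed error with the summed search directions is from \citep{nguyen,l2s}, and \citep{l2s} also suggests that {\tt L-SVRG} can be analysed without a Lyapunov function. Relative error conditions at a single step are classical; see, e.g., \citep{deklerk}. Deterministic exponential weights are a standard route to linear rates in small gain arguments \citep{nedic}. Progress per epoch of geometric length is studied in \citep{lei,l2s,horvath}. We have not found in earlier work the two observations that shorten the proof here: both estimators satisfy the \emph{same} relative error bound, and weights that grow only at full gradient computations preserve it.

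\subsection{Notation and Assumptions}

We write $\|\cdot\|$ for the Euclidean norm and $\Delta_t=P(w_t)-P^*$ for the gap at the iterate $w_t$. The assumptions are those of \citep{sadiev}.

\begin{assumption}[$L$-smoothness]\label{smooth}
Each $f_i$ is twice differentiable and $\nabla f_i$ is $L$-Lipschitz. Hence $\nabla P$ is $L$-Lipschitz too.
\end{assumption}

\begin{assumption}[PL condition]\label{PL}
For some $\mu\in(0,L]$ and all $w$, $\|\nabla P(w)\|^2\ge2\mu(P(w)-P^*)$.
\end{assumption}

The restriction $\mu\le L$ is automatic unless $P$ is constant, since smoothness gives $\|\nabla P\|^2\le2L(P-P^*)$.

As in \citep[Section~1.1]{sadiev}, an $\varepsilon$-optimal solution after $T$ iterations is one of the iterates, not necessarily the last, with $\EE\|\nabla P\|^2\le\varepsilon^2$ or, under Assumption~\ref{PL}, with $\EE[P-P^*]\le\varepsilon$. We use two outputs:
\begin{itemize}
\item $\hat w_T$ is drawn uniformly from $w_0,\dots,w_T$;
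\item $\tilde w_T$ is the last iterate $w_T$, unless $P(w_T)>P(w_0)$, in which case it is $w_0$.
\end{itemize}

\begin{table}[h]
\centering
\caption{Iteration bounds of \citep[Theorems 1--4]{sadiev}, proved here under the same numbers. They refer to step-sizes of the order of the largest one allowed. \emph{Notation:} $p$ is the probability of computing a full gradient, $q=\sqrt{(1-p)/p}$, and $\alpha,\Gamma$ bound the preconditioner.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|}
\hline
 & {\tt Scaled SARAH} & {\tt Scaled L-SVRG}\\ \hline\hline
Non-convex & $\mathcal O\big(\frac\Gamma\alpha\frac{L\Delta_0}{\varepsilon^2}(1+q)\big)$ & $\mathcal O\big(\frac\Gamma\alpha\frac{L\Delta_0}{p^{2/3}\varepsilon^2}\big)$\\ \hline
PL & $\mathcal O\big(\max\{\frac1p,\frac\Gamma\alpha\frac L\mu(1+q)\}\log\frac{\Delta_0}\varepsilon\big)$ & $\mathcal O\big(\max\{\frac1p,\frac\Gamma\alpha\frac L{p^{2/3}\mu}\}\log\frac{\Delta_0}\varepsilon\big)$\\ \hline
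\end{tabular}
\end{table}

\subsection{Contributions}

\noindent$\bullet$ \textbf{One criterion for both methods.} All of Table~\ref{tab:results} follows from the relative error bound \eqref{star} below. Checking that bound takes one displayed line for {\tt Scaled SARAH} and three for {\tt Scaled L-SVRG}. No lemma from the variance reduction literature is assumed.

\smallskip
\noindent$\bullet$ \textbf{No second analysis under PL.} Each estimator is examined once. The same computation and the same step-size give both the sublinear and the linear rate.

\smallskip
\noindent$\bullet$ \textbf{The full range of step-sizes.} Theorem~2 of \citep{sadiev} is stated for $\eta\le\bar\eta$, with $\bar\eta$ as in \eqref{etabar}, but is proved there only for $\eta\le\min\{\bar\eta/2,\,p\Gamma/(2\mu)\}$. We prove it for every $\eta\le\bar\eta$. We also show that at $\eta=\bar\eta$ it is false for the plain last iterate, which is why we output $\tilde w_T$.

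\smallskip
\noindent\textbf{Paper outline.} Section~\ref{sec:prec} recalls the preconditioner. Sections~\ref{sec:sarah} and \ref{sec:svrg} state the methods and their guarantees, Section~\ref{sec:disc} compares the proofs, and Section~\ref{sec:concl} concludes. The four theorems are proved in Appendices~\ref{app:prec}--\ref{app:svrg}. Appendix~\ref{app:last} concerns the last iterate and is not needed for them.

\section{Diagonal Preconditioner}\label{sec:prec}

The preconditioner of \citep{jahani,sadiev} is built from Hutchinson samples $\mathrm{diag}(\zeta\odot H\zeta)$. Here $\zeta$ is a vector of random signs, $\odot$ is the entrywise product, and $H$ is the average of $\nabla^2f_j(w_t)$ over a random batch. The matrix $D_0$ is an average of such samples at $w_0$, and $D_t$ is a convex combination of $D_{t-1}$ and a sample at $w_t$. The methods use the diagonal matrix with entries $(\hat D_t)_{jj}=\max\{\alpha,|(D_t)_{jj}|\}$.

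\begin{lemma}[\citep{jahani,sadiev}]\label{lem:prec}
Under Assumption~\ref{smooth}, if $0<\alpha\le\Gamma=\sqrt d\,L$, then
\begin{equation}\label{bounds}
\alpha I\preceq\hat D_t\preceq\Gamma I\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}

A proof is in Appendix~\ref{app:prec}. Our theorems hold for any symmetric matrices $\hat D_t$ that satisfy \eqref{bounds} and are computed from $w_0,\dots,w_t$ and their own random samples. This includes the {\tt Adam} preconditioner of \citep{sadiev} when the gradients are bounded.

\section{\texttt{Scaled SARAH}}\label{sec:sarah}

Each iteration of Algorithm~\ref{alg:sarah} tosses a coin. With probability $p\in(0,1]$ it calls for a full gradient, and we then speak of a \emph{refresh}. The coins, the indices $i_t$ and the samples of the preconditioner are mutually independent.

\begin{algorithm}[h]
\caption{{\tt Scaled SARAH} \citep{sadiev}}\label{alg:sarah}
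\begin{algorithmic}[1]
\State Given $w_0$, $\eta$, $p$ and $\hat D_0$, set $v_0=\nabla P(w_0)$
\For{$t=0,1,2,\dots$}
\State $w_{t+1}=w_t-\eta\hat D_t^{-1}v_t$
\State Form $\hat D_{t+1}$, toss the coin, and draw $i_{t+1}$ uniformly from $\{1,\dots,n\}$
\State $v_{t+1}=\nabla P(w_{t+1})$ at a refresh; otherwise $v_{t+1}=v_t+\nabla f_{i_{t+1}}(w_{t+1})-\nabla f_{i_{t+1}}(w_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The largest step-size allowed in \citep{sadiev} is
\begin{equation}\label{etabar}
\bar\eta=\frac{\alpha}{L(1+q)},\qquad q=\sqrt{\frac{1-p}p}.
\end{equation}

\begin{theorem}\label{thm1}
Let Assumption~\ref{smooth} hold and $0<\eta\le\bar\eta$. Then {\tt Scaled SARAH} satisfies
\begin{equation}\label{rateNC}
\EE\|\nabla P(\hat w_T)\|^2\le\varepsilon^2\qquad\text{whenever}\qquad T\ge\frac{2\Gamma\Delta_0}{\eta\varepsilon^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm2}
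Let Assumptions~\ref{smooth} and \ref{PL} hold and $0<\eta\le\bar\eta$. Then {\tt Scaled SARAH} satisfies
\begin{equation}\label{ratePL}
\EE[P(\tilde w_T)-P^*]\le\varepsilon\qquad\text{whenever}\qquad T\ge2\Big(\frac1p+\frac\Gamma{\eta\mu}\Big)\log\frac{\Delta_0}\varepsilon.
\end{equation}
\end{theorem}

Setting $\eta=\bar\eta$ gives the first column of Table~\ref{tab:results}. Initialization costs $n$ component gradients, and an iteration costs at most $pn+2$ on average. This gives the following.

\begin{corollary}
With $p=1/(n+1)$ and $\eta=\bar\eta$, the expected gradient complexity is $\mathcal O\big(n+\frac\Gamma\alpha\sqrt n\,\frac{L\Delta_0}{\varepsilon^2}\big)$ in Theorem~\ref{thm1} and $n+\mathcal O\big((n+\frac\Gamma\alpha\sqrt n\,\frac L\mu)\log\frac{\Delta_0}\varepsilon\big)$ in Theorem~\ref{thm2}.
\end{corollary}

\section{\texttt{Scaled L-SVRG}}\label{sec:svrg}

In Algorithm~\ref{alg:svrg}, a refresh moves a reference point $z_t$. The randomness is as in Section~\ref{sec:sarah}.\footnote{The pseudocode in \citep{sadiev} interchanges $p$ and $1-p$. We follow the proofs and corollaries of that paper, in which $p$ is the refresh probability.}

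\begin{algorithm}[h]
\caption{{\tt Scaled L-SVRG} \citep{sadiev}}\label{alg:svrg}
\begin{algorithmic}[1]
\State Given $w_0$, $\eta$, $p$ and $\hat D_0$, set $z_0=w_0$ and $v_0=\nabla P(w_0)$
\For{$t=0,1,2,\dots$}
\State $w_{t+1}=w_t-\eta\hat D_t^{-1}v_t$
\State Form $\hat D_{t+1}$, toss the coin, and draw $i_{t+1}$ uniformly from $\{1,\dots,n\}$
\State $z_{t+1}=w_t$ at a refresh; otherwise $z_{t+1}=z_t$
\State $v_{t+1}=\nabla f_{i_{t+1}}(w_{t+1})-\nabla f_{i_{t+1}}(z_{t+1})+\nabla P(z_{t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm3}
Let Assumption~\ref{smooth} hold and $0<\eta\le(p/5)^{2/3}\alpha/L$. Then {\tt Scaled L-SVRG} satisfies \eqref{rateNC}.
\end{theorem}

\begin{theorem}\label{thm4}
Let Assumptions~\ref{smooth} and \ref{PL} hold and $0<\eta\le(p/5)^{2/3}\alpha/L$. Then {\tt Scaled L-SVRG} satisfies \eqref{ratePL}.
\end{theorem}

Among other conditions, \citep{sadiev} requires $\eta L/\alpha\le(p/144)^{2/3}$ in Theorem~3 and $\eta L/\alpha\le(p/6)^{2/3}$ in Theorem~4. Every step-size allowed there is therefore allowed here. The largest step-size, whether theirs or ours, gives the second column of Table~\ref{tab:results}.

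\begin{corollary}
With $p=1/(n+1)$ and $\eta=(p/5)^{2/3}\alpha/L$, the expected gradient complexity is $\mathcal O\big(n+\frac\Gamma\alpha n^{2/3}\frac{L\Delta_0}{\varepsilon^2}\big)$ in Theorem~\ref{thm3} and $n+\mathcal O\big((n+\frac\Gamma\alpha n^{2/3}\frac L\mu)\log\frac{\Delta_0}\varepsilon\big)$ in Theorem~\ref{thm4}.
\end{corollary}

\section{Discussion}\label{sec:disc}

\noindent$\bullet$ The proofs in \citep{sadiev}, like their unscaled models, are four Lyapunov arguments. Each adds a multiple of $\|v_t-\nabla P(w_t)\|^2$ or $\|w_t-z_t\|^2$ to $\Delta_t$, and then chooses that multiple and $\eta$ so that several coefficients have the right signs. This step is absent from our proof. Unlike \citep{nguyen,l2s}, we also never unroll the error, condition on the time of the last refresh, or exchange a double sum. A shift of the summation index does that work.

\smallskip
\noindent$\bullet$ For Theorem~\ref{thm1} alone, the known proof \citep{note} is already short. We keep its two elementary estimates and drop the Lyapunov function. The larger saving is in Theorems~\ref{thm2}--\ref{thm4}, which now come from the same argument.

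\smallskip
\noindent$\bullet$ Asking for a contraction at every step amounts to using a weight that grows at every step. Such a weight inflates the errors that the estimator still carries, and the step-size must be reduced to compensate. Our weight grows only when those errors are erased. The next result shows that this difference matters, and that the last-iterate bounds obtained in the proofs of \citep{sadiev} follow as well.

\begin{proposition}\label{prop:last}
(a) Let Assumptions~\ref{smooth} and \ref{PL} hold. Suppose that $\eta\le\min\{\frac{p\Gamma}{2\mu},\frac{\bar\eta}2\}$ for {\tt Scaled SARAH}, or that $\eta\le\min\{\frac{p\Gamma}{6\mu},(\frac p6)^{2/3}\frac\alpha L\}$ for {\tt Scaled L-SVRG}. Then $\EE\Delta_T\le(1+\eta\mu/\Gamma)^{-T}\Delta_0$.

(b) For each $p\le1/4$ there are $c_p>0$ and a problem satisfying both assumptions, with $L/\mu=2$ and $\Gamma=\alpha$, on which {\tt Scaled SARAH} with $\eta=\bar\eta$ has $\EE\Delta_T\ge c_p(1-4p^{3/2})^T$ for all $T\ge3$.
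\end{proposition}

In (b), as $\varepsilon\to0$, the last iterate needs $\Omega(p^{-3/2}\log\frac1\varepsilon)$ iterations, while $\tilde w_T$ needs $\mathcal O(p^{-1}\log\frac1\varepsilon)$. So at $\eta=\bar\eta$, no Lyapunov function that dominates $\Delta_t$ can contract in expectation at the rate of Theorem~\ref{thm2}.

\section{Conclusion}\label{sec:concl}

Measured over a whole run, {\tt Scaled SARAH} and {\tt Scaled L-SVRG} are both preconditioned gradient descent with relative error below one. This fact accounts for all four guarantees of \citep{sadiev}. As in that paper, the preconditioner enters only through \eqref{bounds}, so the factor $\Gamma/\alpha$ remains and the analysis does not explain when scaling helps in practice.

\begin{thebibliography}{99}\small

\bibitem{condat} L.~Condat and P.~Richt\'arik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737, 2025.

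\bibitem{deklerk} E.~de Klerk, F.~Glineur and A.~Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. arXiv:1709.05191, 2017.

\bibitem{hofmann} T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien and B.~McWilliams. Variance reduced stochastic gradient descent with neighbors. In \emph{NeurIPS}, 2015.

\bibitem{horvath} S.~Horv\'ath, L.~Lei, P.~Richt\'arik and M.~I. Jordan. Adaptivity of stochastic gradient methods for nonconvex optimization. arXiv:2002.05359, 2020.

\bibitem{jahani} M.~Jahani, S.~Rusakov, Z.~Shi, P.~Richt\'arik, M.~W. Mahoney and M.~Tak\'a\v{c}. Doubly adaptive scaled algorithm for machine learning using second-order information. In \emph{ICLR}, 2022.

\bibitem{kovalev} D.~Kovalev, S.~Horv\'ath and P.~Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In \emph{ALT}, 2020.

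\bibitem{lei} L.~Lei and M.~I. Jordan. On the adaptivity of stochastic gradient-based optimization. arXiv:1904.04480, 2019.

\bibitem{l2s} B.~Li, M.~Ma and G.~B. Giannakis. On the convergence of SARAH and beyond. In \emph{AISTATS}, 2020. arXiv:1906.02351.

\bibitem{note} Z.~Li. A short note of PAGE: Optimal convergence rates for nonconvex optimization. arXiv:2106.09663, 2021.

\bibitem{page} Z.~Li, H.~Bao, X.~Zhang and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. In \emph{ICML}, 2021.

\bibitem{unified} Z.~Li and P.~Richt\'arik. A unified analysis of stochastic gradient methods for nonconvex federated optimization. arXiv:2006.07013, 2020.

\bibitem{lodhi} A.~Lodhi. Variance reduction note 3: The convergence of PAGE. arXiv:2611.01523, 2026.

\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. arXiv:1607.03218, 2016.

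\bibitem{sarah} L.~M. Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.

\bibitem{nguyen} L.~M. Nguyen, M.~van Dijk, D.~T. Phan, P.~H. Nguyen, T.-W. Weng and J.~R. Kalagnanam. Finite-sum smooth optimization with SARAH. arXiv:1901.07648, 2019.

\bibitem{peng} Y.~Peng, Z.~Tang and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem{qian} X.~Qian, Z.~Qu and P.~Richt\'arik. L-SVRG and L-Katyusha with arbitrary sampling. \emph{Journal of Machine Learning Research}, 22(112), 2021.

\bibitem{reddi} S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos and A.~Smola. Stochastic variance reduction for nonconvex optimization. In \emph{ICML}, 2016.

\bibitem{sadiev} A.~Sadiev, A.~Beznosikov, A.~J. Almansoori, D.~Kamzolov, R.~Tappenden and M.~Tak\'a\v{c}. Stochastic gradient methods with preconditioned updates. arXiv:2206.00285, 2022.

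\bibitem{shestakov} A.~Shestakov, V.~Parfenov and A.~Beznosikov. Unified theory of adaptive variance reduction. arXiv:2511.04569, 2025.

\end{thebibliography}

\appendix

\section{Lemma~\ref{lem:prec}}\label{app:prec}

\begin{proof}
Each entry of $\zeta\odot H\zeta$ has absolute value at most $\|H\zeta\|\le L\sqrt d$. Convex combinations preserve this bound, so the diagonal entries of $\hat D_t$ lie in $[\alpha,\Gamma]$.
\end{proof}

\section{The relative error bound}\label{app:crit}

Replacing $(f_i,\hat D_t,\eta,\Gamma,\mu)$ by $(f_i/L,\hat D_t/\alpha,\eta L/\alpha,\Gamma/\alpha,\mu/L)$, and $\varepsilon$ by $\varepsilon/L$, changes neither the iterates nor the claims. We may therefore assume $L=\alpha=1$. Put
\[
g_t=\nabla P(w_t),\qquad e_t=v_t-g_t,\qquad \langle x,y\rangle_t=x^\top\hat D_t^{-1}y,\qquad\|x\|_t^2=\langle x,x\rangle_t .
\]
By \eqref{bounds}, $\|\hat D_t^{-1}x\|\le\|x\|_t\le\|x\|\le\sqrt\Gamma\,\|x\|_t$. In particular, $\|w_{t+1}-w_t\|\le\eta\|v_t\|_t$.

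Let $K_t$ be the number of refreshes in iterations $0,\dots,t-1$. Given $T\ge1$ and $\rho\ge0$, define
\[
r=1+\frac\rho p,\qquad \Sum[X_t]=\sum_{t=0}^{T-1}\EE\big[r^{K_t}X_t\big].
\]
Theorems~\ref{thm1} and \ref{thm3} use only $\rho=0$, where $\Sum$ is a plain sum of expectations. Over a finite horizon the iterates and estimators are bounded, so all sums below are finite. With $G=\Sum\|g_t\|_t^2$, $V=\Sum\|v_t\|_t^2$ and $Q=\Sum\|e_t\|_t^2$, the relative error bound is
\begin{equation}\label{star}
Q\le(1-\eta)V.\tag{$\star$}
\end{equation}

\begin{lemma}[Descent Lemma]\label{lem:descent}
Let Assumption~\ref{smooth} hold, and consider either algorithm.
\begin{itemize}
\item[(a)] If \eqref{star} holds for $\rho=0$ and all $T$, then \eqref{rateNC} holds.
\item[(b)] Under Assumption~\ref{PL}, if \eqref{star} holds for $\rho=\eta\mu/\Gamma$ and all $T$, then $\EE[r^{K_T}\Delta_T]\le\Delta_0$ and \eqref{ratePL} holds.
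\end{itemize}
\end{lemma}

\begin{proof}
Smoothness of $P$ gives
\[
\frac2\eta(\Delta_t-\Delta_{t+1})\ge2\langle g_t,v_t\rangle_t-\eta\|v_t\|_t^2=\|g_t\|_t^2+(1-\eta)\|v_t\|_t^2-\|e_t\|_t^2 .
\]
Apply $\Sum$ and discard the last two terms by \eqref{star}:
\begin{equation}\label{summed}
\Sum[\Delta_t-\Delta_{t+1}]\ge\frac\eta2G\ge\frac\eta{2\Gamma}\,\Sum\|g_t\|^2 .
\end{equation}

(a) The left side telescopes and is at most $\Delta_0$. With horizon $T+1$, this reads $\EE\|\nabla P(\hat w_T)\|^2\le2\Gamma\Delta_0/(\eta(T+1))$.

(b) The PL condition turns \eqref{summed} into $\Sum[\Delta_{t+1}]\le(1-\rho)\Sum[\Delta_t]$. The coin of iteration $t$ is independent of $(K_t,w_{t+1})$, and it multiplies the weight by $1-p+pr=1+\rho$ on average. Hence
\[
\sum_{t=1}^{T}\EE[r^{K_t}\Delta_t]=(1+\rho)\,\Sum[\Delta_{t+1}]\le\Sum[\Delta_t]=\sum_{t=0}^{T-1}\EE[r^{K_t}\Delta_t],
\]
that is, $\EE[r^{K_T}\Delta_T]\le\Delta_0$. Since $K_T$ is binomial, $\EE r^{-K_T}=(1-p+p/r)^T=(1-\frac{p\rho}{p+\rho})^T$. By the Cauchy--Schwarz inequality,
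\[
\EE\min\{\Delta_0,\Delta_T\}\le\EE\sqrt{\Delta_0\Delta_T}\le\sqrt{\Delta_0\,\EE[r^{K_T}\Delta_T]\;\EE r^{-K_T}}\le\Delta_0\exp\Big(-\frac{T}{2(1/p+1/\rho)}\Big).\qedhere
\]
\end{proof}

\section{\texttt{Scaled SARAH}}\label{app:sarah}

\begin{proof}[Proof of Theorems~\ref{thm1} and \ref{thm2}]
By Lemma~\ref{lem:descent}, it suffices to check \eqref{star} for every $\rho\ge0$. The error vanishes at time $0$ and after each refresh, and the weight changes only at a refresh. So $r^{K_{t+1}}\|e_{t+1}\|^2=r^{K_t}\|e_{t+1}\|^2$, and shifting the index gives the first inequality below. Without a refresh, $e_{t+1}-e_t$ is the vector $\nabla f_{i_{t+1}}(w_{t+1})-\nabla f_{i_{t+1}}(w_t)$ minus its mean over $i_{t+1}$. Given the past, it has mean zero and second moment at most $\|w_{t+1}-w_t\|^2\le\eta^2\|v_t\|_t^2$. Therefore
\[
\Sum\|e_t\|^2\le\Sum\|e_{t+1}\|^2\le(1-p)\big(\Sum\|e_t\|^2+\eta^2V\big).
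\]
Rearranging, $Q\le\Sum\|e_t\|^2\le(q\eta)^2V$. The condition $\eta\le\bar\eta$ says exactly that $q\eta\le1-\eta$, so $(q\eta)^2\le1-\eta$ and \eqref{star} holds.
\end{proof}

\section{\texttt{Scaled L-SVRG}}\label{app:svrg}

\begin{proof}[Proof of Theorems~\ref{thm3} and \ref{thm4}]
The condition $\eta\le(p/5)^{2/3}$ gives $\eta\le\frac25$, $\eta^2/p\le\frac18$ and $\eta^3/p^2\le\frac1{25}$. Since $\eta\mu/\Gamma\le\eta$, by Lemma~\ref{lem:descent} it suffices to check \eqref{star} for $0\le\rho\le\frac12$.

Put $u_t=(z_t-w_t)/\eta$, $s_t=\hat D_t^{-1}v_t$ and $U=\Sum\|u_t\|^2$. Given $(w_t,z_t,\hat D_t,K_t)$, the error $e_t$ has mean zero and second moment at most $\|w_t-z_t\|^2$, because $i_t$ is independent of these variables (and $e_0=0$). Hence
\[
V=G+Q,\qquad Q\le\eta^2U,\qquad\Sum[u_t^\top s_t]=\Sum\langle u_t,g_t\rangle_t\le\sqrt{UG}.
\]
We have $u_0=0$, and $u_{t+1}$ equals $s_t$ at a refresh and $u_t+s_t$ otherwise. Shifting the index and averaging over the coin,
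\[
U\le\Sum\big[(1-p)\|u_t+s_t\|^2+pr\|s_t\|^2\big]\le(1-p)U+2\sqrt{UG}+(1+\rho)V .
\]
As $2\sqrt{UG}\le pU/2+2G/p$, it follows that $U\le4G/p^2+3V/p$. Therefore
\[
\eta V\le\eta G+\eta^3U\le\Big(\eta+\frac{4\eta^3}{p^2}\Big)G+\frac{3\eta^2}p\,\eta V\le\frac35G+\frac25\,\eta V .
\]
Thus $\eta V\le G=V-Q$, which is \eqref{star}.
\end{proof}

\section{The last iterate}\label{app:last}

\subsection{Smaller step-sizes}

\begin{proof}[Proof of Proposition~\ref{prop:last}(a)]
Let $\rho=\eta\mu/\Gamma$ and $p'=p-\rho(1-p)$, so that $(1+\rho)p=p'+\rho$ and $(1+\rho)(1-p)=1-p'$. The step-size remains admissible when the refresh probability is $p'$. Indeed, for {\tt Scaled SARAH} we have $\rho\le p/2$, so $(1-p')/p'\le3q^2$ and the bound \eqref{etabar} shrinks by a factor less than $2$. For {\tt Scaled L-SVRG} we have $\rho\le p/6$, so $p/6\le p'/5$.

Given the coins, the law of $\Delta_T$ does not depend on the refresh probability. For a sequence of $T$ coins with $k$ refreshes,
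\[
(1+\rho)^T\,p^k(1-p)^{T-k}=(1+\rho/p')^k\,(p')^k(1-p')^{T-k}.
\]
Writing $\EE'$ for expectation in the run with probability $p'$, we get $(1+\rho)^T\EE\Delta_T=\EE'[(1+\rho/p')^{K_T}\Delta_T]$. That run satisfies \eqref{star}, so the right side is at most $\Delta_0$ by Lemma~\ref{lem:descent}(b).
\end{proof}

\subsection{The worst case}

\begin{proof}[Proof of Proposition~\ref{prop:last}(b)]
Let $\theta=1/(1+q)$. Since $(1+q)^2\ge1/p$, we have $\theta\le\sqrt p\le\frac12$. On $\R^2$, take the four functions
\[
f_{\sigma,\tau}(w)=\frac12\,w^\top\begin{pmatrix}1/2&\sigma\theta\\ \sigma\theta&\tau(1-\theta)\end{pmatrix}w,\qquad\sigma,\tau\in\{-1,1\}.
\]
The matrices are symmetric with absolute row sums at most $1$, so we can take $L=1$. The average is $P(x,y)=x^2/4$, so $\mu=1/2$. Choose $\alpha=\Gamma=\sqrt2$. Then $\hat D_t=\alpha I$ by Lemma~\ref{lem:prec}, and $\eta=\bar\eta$ gives $w_{t+1}=w_t-\theta v_t$.

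Start at $w_0=(1,0)$. Let $\EE_0$ denote expectation given that the first $T$ iterations contain no refresh, an event of probability $(1-p)^T$. On this event $v_t=(a_t,b_t)$ starts at $(\frac12,0)$ and obeys
\[
a_{t+1}=(1-\theta/2)a_t-\sigma_{t+1}\theta^2b_t,\qquad b_{t+1}=\big(1-\tau_{t+1}\theta(1-\theta)\big)b_t-\sigma_{t+1}\theta^2a_t,
\]
with independent uniform signs. So $b_1^2=\theta^4/4$ and $\EE_0b_{t+1}^2\ge\gamma\,\EE_0b_t^2$, where $\gamma=1+\theta^2(1-\theta)^2$. The first coordinate of $w_T$ is $x_T=x_{T-1}-\theta a_{T-1}$. It equals $\sigma_{T-1}\theta^3b_{T-2}$ plus terms determined by earlier signs, so $\EE_0x_T^2\ge\theta^6\,\EE_0b_{T-2}^2$. Consequently
\[
\EE\Delta_T\ge\tfrac14(1-p)^T\,\EE_0x_T^2\ge\frac{\theta^{10}}{16\gamma^3}\big((1-p)\gamma\big)^T .
\]
Finally, $(1-p)\theta^2=pq^2\theta^2=p(1-\theta)^2$, and so $(1-p)\gamma=1-p+p(1-\theta)^4\ge1-4p\theta\ge1-4p^{3/2}$.
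\end{proof}

\end{document}
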